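# Limits of Clause-Product Interpolation at Generic Evaluation Points

Claude

*Autonomous unpublished manuscript*

## Abstract

One algorithm behind the recent refutation of the Exponential Time Hypothesis deforms the clauses of a formula along a parameter $T$, evaluates at points where the formula nearly splits, and interpolates back to $T=0$. Dias and Lima abstracted it as the *clause-product scheme*. They proved that it costs $2^{\Omega(\sqrt n)}$ on random 3-CNF, far below the known upper bound. We ask whether the choice of evaluation points matters, and prove three things about their product-type cost model.

First, suppose the points are algebraically independent. Then on every formula the best possible exponent equals the vertex integrity of the primal graph, up to a factor $2^{O(\sqrt{\log n\log\log n})}$. The degree, the number of points and the measurements are unrestricted. The same holds for all rational tuples of points outside a proper algebraic set. At such points the scheme costs $2^{n^{1-o(1)}}$ with high probability on random 3-CNF above clause density 3.

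Second, at arbitrary points, a scheme whose groups are cosets of subspaces of $\mathbb F_2^d$ costs $2^{\Omega(\mathrm{tw}/(d\log 2d))}$ at treewidth $\mathrm{tw}$.

Third, for dense matrices in characteristic two the points do matter: special points give a power saving that is impossible at independent ones.

Schemes that combine special points with unstructured groups remain open.

## 1 Introduction

In October 2026 two preprints gave algorithms for $\#k$-SAT with running time $2^{o(n)}$ (see [Gas]). Their exponents are still $n^{1-o(1)}$. Attention has therefore moved to the Satisfiability Hypothesis of Stearns and Hunt [SH], which is equivalent to the statement that 3-SAT has no $2^{n^{1-\varepsilon}}$ algorithm [MHG].

Dias and Lima [DL] isolated the simplest form of the OpenAI algorithm, the clause-product scheme. On random 3-CNF of fixed density above 3 they placed its exponent between $\Omega(\sqrt n)$ and $O(n(\log\log n)^2/\sqrt{\log n})$. They left open which end is nearer the truth. The obstacle they name is that a group may publish several linear *measurements* of its variables, and these might absorb a large cut.

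Their definition lets the designer choose the evaluation points, and their bounds treat all choices alike. Yet the known upper bound can be attained at any points (Appendix A). This suggests our question: *how much can a scheme achieve without relying on algebraic relations among its points?*

Write $2^\kappa$ for the cost of a scheme in the product-type model of [DL]. The *vertex integrity* $\iota$ of a graph [BES] is the minimum, over vertex sets $Z$, of $|Z|$ plus the size of the largest component left after deleting $Z$. It exceeds the treewidth. A scheme with no deformation at all achieves $\kappa\le\iota$, where $\iota$ refers to the primal graph. Put

$$\Gamma=\Gamma(n)=2^{O(\sqrt{\log n\log\log n})};$$

an explicit value is given in Section 6. We prove the following.

1. **A colliding-points lemma** (Lemma 5.2). If a polynomial matrix nearly splits at many points, and the points can be made to collide in well-mixed bundles, then its degree is large. The lemma allows arbitrary low-rank errors at every point.

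2. **The cost at generic points** (Theorem 6.4). Every scheme with algebraically independent points has $\kappa\ge\iota/(5\Gamma)$. So at such points deformation improves the exponent by at most a factor $n^{o(1)}$, on every formula.

3. **Cheap schemes need special points** (Corollary 6.5). The rational $N$-tuples of points that support a scheme with $\kappa\le\iota/n^{\varepsilon}$ lie in an algebraic set of dimension at most $N/n^{\varepsilon-o(1)}$.

4. **Linear groups at arbitrary points** (Theorem 7.1). If the groups are cosets of subspaces of $\mathbb F_2^d$, then $\kappa=\Omega(\mathrm{tw}/(d\log 2d))$.

5. **Barriers** (Corollary 8.1). On random 3-CNF above density 3, the exponent is $n^{1-o(1)}$ at generic points. It is $\Omega(n/(\log n\log\log n))$ at arbitrary points for linear groups with $d=O(\log n)$. On paths the best exponent at generic points is $n^{1/2-o(1)}$. The bounds of [DL], which hold for all schemes, are $\Omega(\sqrt n)$ and $\Omega(n^{1/3})$.

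6. **Points can matter** (Proposition 9.1). In characteristic two, a dense matrix of low degree can nearly split along all directions of the affine plane at special points. It cannot do so at independent ones without most of its off-diagonal rank disappearing.

These are limits of a method in a cost model. They say nothing about SAT algorithms in general, and they do not cover a scheme that uses both special points and unstructured groups.

## 2 Related work

**Barriers for the new algorithms.** The closest work is [DL], whose definition and cost model we adopt. Its proof counts the zeros of a product of matrix entries. We also count zeros, but of determinants that are insensitive to measurements. Majdoddin [Maj] excludes time $2^{n^{1-c}}$ for a class of tensor-network algorithms with two balanced homogeneous merges. That model abstracts the other refutation of ETH and is different from ours.

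**Degeneration and stability.** Degenerating the marked points of a curve is a classical way to study points in general position [EH]. Step 1 in the proof of Lemma 5.2 is Langton's semistable reduction [Lan]; Hirai [Hir] uses a similar descent for degrees of determinants. Bounding instability by the zeros of an invariant goes back at least to Cornalba and Harris [CH]. Our invariant comes from the theory of non-commutative rank [FR, IQS].

**Almost invariant subspaces.** Lemma 5.1 moves a subspace that nearly splits to one that splits exactly. Results of this kind for arbitrary groups are due to Kazhdan and Polishchuk [KP] and, with linear bounds, to Polishchuk and Ryan [PR]. We give a direct proof of the special case we need.

**Metrics and codes.** Lemma 6.3 combines the random ordering of [CKR] with the telescoping over scales of Mendel and Naor [MN]. The binary-digit count in Proposition 9.1 is the one behind lifted Reed–Solomon codes [GKS].

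## 3 The argument in plain terms

At each evaluation point the scheme sorts the variables into small groups. Call two variables *far apart* if most points put them in different groups.

Take many disjoint paths in the formula that join far-apart variables. At $T=0$, requiring all variables on a path to be equal links each start to its end. The deformation turns this link into a linear relation that depends on $T$. At each evaluation point the relation nearly splits along the groups.

One such splitting is harmless, since many starts and ends share a group. Several simultaneous splittings are not. About $\log n$ well-chosen partitions separate every start from every end, and a relation that splits along all of them links nothing.

If the points satisfy no algebraic relation, we may slide them together in bundles. In the limit the relation splits along all partitions of a bundle at once, so it breaks at the position of that bundle. A relation of low degree can break only a few times. Hence there were few paths, and by Menger's theorem the formula has a small separator.

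The difficulty is that the relation might break everywhere in the limit. We prevent this by changing coordinates as the points collide. The change must respect the groups, so we first gather nearby variables into cells. This rounding costs the factor $\Gamma$.

## 4 The scheme and its cost

Let $F$ be a CNF on $n\ge3$ variables, each of which occurs. Let $M\ge n$ be the number of occurrences $(e,v)$ of a variable $v$ in a clause $e$. The *primal graph* joins variables that share a clause; $\mathrm{tw}$ and $\iota$ are its treewidth and vertex integrity. The following is [DL, Definition 5.1], with $\mathbb Q$ replaced by an arbitrary field $\mathbb K$.

**Definition 4.1 (Scheme).** A scheme for $F$ has three parts.

(a) *Deformation.* Each occurrence has a vector $P_{e,v}(T)\in\mathbb K[T]^n$ of degree at most $R$, with $P_{e,v}(0)$ the unit vector $\mathbf e_v$.

(b) *Recovery.* There is a finite set $X\subset\mathbb K\setminus\{0\}$, with orders $q_t\ge0$ satisfying $\sum_{t\in X}(q_t+1)>MR$.

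(c) *Designs.* For each $t\in X$ the variables are partitioned into groups $S_{t,h}$, and each clause $e$ is assigned to a group $\alpha_t(e)$. Each group has a measurement space $\mathcal R_{t,h}\subseteq\mathbb K^{S_{t,h}}$, and

$$P_{e,v}(t)|_{S_{t,h}}\in\mathcal R_{t,h}\qquad\text{whenever }h\ne\alpha_t(e).$$

In [DL], part (b) asks that the Hermite data determine $f(0)$ for every $f$ of degree at most $MR$. This is equivalent to our inequality: use Hermite interpolation in one direction and $f=\prod_t(T-t)^{q_t+1}$ in the other.

**Cost model.** Let $s$ be the largest group size and $\rho=\max_t\sum_h\dim\mathcal R_{t,h}$. The *exponent* of the scheme is

$$\kappa=\max\Bigl\{s,\ \rho,\ \max_t\log_2\tbinom{n}{\min(q_t,\lfloor n/2\rfloor)}\Bigr\}\ \ge1 .$$

The product-type model of [DL] charges $2^\kappa$. Nothing is charged for the degree, the number of points or the size of coefficients. We do not treat their DP-type model, which does not charge for $\rho$.

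**Lemma 4.2.**

(i) If $\kappa<\lfloor n/2\rfloor$, then every $q_t\le\kappa$, and $nR<2\kappa|X|$.

(ii) For every nonempty $X$ there is a scheme with $R=0$ and $\kappa\le\iota$.

(iii) If $R=0$, then $\iota\le s+\rho$.

*Proof.* (i) We have $\binom nj\ge2^j$ for $j\le n/2$, so $q_t\le\kappa$. Hence $nR\le MR<(\kappa+1)|X|$.

(ii) Let $Z$ attain $\iota$. Take as groups $Z$ and the components left by deleting it, and measure every variable of $Z$. The variables of a clause outside $Z$ lie in one component. Assign the clause to that component, or to $Z$ if there are no such variables. Take $q_t=0$.

(iii) Fix $t$. If $v$ occurs in a clause assigned to another group, then $\mathbf e_v$ lies in a measurement space. There are at most $\rho$ such variables. After deleting them, every component lies inside one group. ∎

We use one fact repeatedly: if a square polynomial matrix has corank $\beta$ at $T=t$, then $(T-t)^\beta$ divides its determinant.

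## 5 The colliding-points lemma

In this section $A$ is a $2k\times k$ matrix. Its rows are partitioned into *cells*, and each cell lies within the top half or the bottom half. For a set $I$ of rows, $A_I$ is the corresponding submatrix and $\bar I$ is the complement. Define the *excess* and the *defect* by

$$\operatorname{ex}(A,I)=\operatorname{rk}A_I+\operatorname{rk}A_{\bar I}-k,\qquad
\operatorname{def}(A)=\max_W\Bigl(2\dim W-\sum_{\text{cells }c}\dim A_cW\Bigr).$$

Here $W$ ranges over the subspaces of the $k$-dimensional domain of $A$. A family of row sets *separates the cells* if each member is a union of cells, and any two cells lie on opposite sides of some member.

**Lemma 5.1.** Let $A$ have entries in a field $\mathbb F$. If $I_1,\dots,I_L$ separate the cells, then

$$(L+1)\operatorname{def}(A)\ \ge\ k-2\sum_i\operatorname{ex}(A,I_i).$$

*Proof.* Let $p_I$ be the coordinate projection onto $\mathbb F^I$. For a subspace $V\subseteq\mathbb F^{2k}$ put

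$$\lambda_V(I)=\dim V-\dim(V\cap\mathbb F^I)-\dim(V\cap\mathbb F^{\bar I}),\qquad V^I=(V\cap\mathbb F^I)\oplus p_{\bar I}V .$$

Then $\dim V^I=\dim V$ and $\lambda_{V^I}(I)=0$. Also $V\cap V^I$ has codimension at most $\lambda_V(I)$ in $V$.

For any row set $I'$, the space $(V\cap\mathbb F^{I'})^I$ lies in $V^I\cap\mathbb F^{I'}$ and has the same dimension as $V\cap\mathbb F^{I'}$. So passing from $V$ to $V^I$ increases no value of $\lambda$.

Now let $V$ be the column space of $A$, of dimension $k-\beta$. Then $\lambda_V(I)=\operatorname{ex}(A,I)+\beta$. Apply the operation for $I_1,\dots,I_L$ in turn, and call the result $V'$. The codimension of $V\cap V'$ in $V$ is at most $\sum_i\lambda_V(I_i)$. Moreover $\lambda_{V'}(I_i)=0$ for all $i$, so $V'$ is invariant under every $p_{I_i}$ and $p_{\bar I_i}$. Each $p_c$ is a product of these projections, so $V'=\bigoplus_cp_cV'$.

Take $W=A^{-1}(V')$. Then $\dim W\ge k-\sum_i\lambda_V(I_i)$ and $\sum_c\dim A_cW\le\dim V'\le k$. Therefore

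$$\operatorname{def}(A)\ge k-2\sum_i\operatorname{ex}(A,I_i)-2L\beta .$$

Taking $W=\ker A$ gives $\operatorname{def}(A)\ge2\beta$. The two inequalities prove the lemma. ∎

We need the following characterisation of full non-commutative rank.

**Fact** ([FR, IQS]). Let $C_1,\dots,C_p$ be square matrices of equal size over an infinite field. Suppose $\dim\sum_iC_iU\ge\dim U$ for every subspace $U$. Then for some $b\ge1$ the matrix $\sum_iC_i\otimes\Xi_i$ is nonsingular, where the $\Xi_i$ are $b\times b$ matrices of independent indeterminates.

**Lemma 5.2 (Colliding points).** Let $\mathbb K$ carry a discrete valuation with valuation ring $\mathcal O$. Let $A(T)\in\mathbb K[T]^{2k\times k}$. Suppose both halves of $A$ have nonzero determinant, and all $k\times k$ minors have degree at most $D$.

Let $X_1,\dots,X_J\subset\mathcal O$ be sets of $L$ points each. Suppose all points of $X_j$ have the same residue $\tau_j$, and the $\tau_j$ are distinct. Suppose that for each $j$ the row sets $I_t$, $t\in X_j$, separate the cells. Then

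$$Jk\ \le\ 2(L+1)D+2\sum_j\sum_{t\in X_j}\operatorname{ex}(A(t),I_t).$$

*Proof.* Let $\pi$ be a uniformiser and $\Bbbk$ the residue field.

*Step 1: a reduction with no defect.* A *model* is a matrix $A'=gAg'$ with entries in $\mathcal O[T]$, where $g$ and $g'$ are invertible over $\mathbb K[T]$ and $g$ is block diagonal with respect to the cells. Multiplying $A$ by a power of $\pi$ gives a model.

The product of the determinants of the two halves of a model is a nonzero element of $\mathcal O[T]$. Call the exponent of the largest power of $\pi$ dividing it the *weight*. Choose a model $A'$ of least weight, and let $\bar A$ be its reduction modulo $\pi$. We claim that $\operatorname{def}(\bar A)=0$ over $\Bbbk(T)$.

Otherwise some $W$ has $\sum_c\dim W_c<2\dim W$, where $W_c=\bar A_cW$. Since $\Bbbk[T]$ is Euclidean, products of elementary matrices over $\Bbbk[T]$ turn $W$ and each $W_c$ into coordinate subspaces. Elementary matrices lift to $\mathcal O[T]$ and do not change the weight. So we may assume that these spaces are coordinate subspaces already.

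Then $\pi$ divides every entry of $A'$ that lies in a column of $W$ and in a row outside $\bigoplus_cW_c$. Multiply the rows of $\bigoplus_cW_c$ by $\pi$, and the columns of $W$ by $\pi^{-1}$. The result is a model, and its weight has changed by $\sum_c\dim W_c-2\dim W<0$. This contradicts the choice of $A'$.

*Step 2: an invariant.* Let $E_c$ be the diagonal matrix selecting the rows of $c$. Consider the $2k\times2k$ matrices $(E_c\bar A\mid0)$ and $(0\mid E_c\bar A)$, for all cells $c$.

Given a subspace $U\subseteq\Bbbk(T)^k\oplus\Bbbk(T)^k$, let $W$ be the sum of its two projections. The images of $U$ under our matrices span $\bigoplus_c\bar A_cW$. By Step 1 this space has dimension at least $2\dim W\ge\dim U$. By the Fact there is a $b$ with $\det\mathcal B(\bar A)\ne0$, where

$$\mathcal B(A)=\sum_c\bigl(E_cA\otimes\Xi_c\ \big|\ E_cA\otimes\Xi'_c\bigr)$$

and the $\Xi_c,\Xi'_c$ are $b\times b$ matrices of indeterminates. For block-diagonal $g$ and any $g'$ we have

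$$\det\mathcal B(gAg')=(\det g)^b(\det g')^{2b}\det\mathcal B(A).\tag{1}$$

Let $A_0$ be a $k\times k$ submatrix of $A$ whose determinant has the largest degree. By Cramer's rule, the entries of $AA_0^{-1}$ are rational functions of degree at most $0$. So (1) gives $\deg_T\det\mathcal B(A)\le2bD$. By (1) again, $\det\mathcal B(A')$ is a constant multiple of $\det\mathcal B(A)$. Hence its reduction $\det\mathcal B(\bar A)$ has degree at most $2bD$.

*Step 3: counting zeros.* The matrix $\mathcal B(\bar A(\tau_j))$ maps two copies of $W\otimes\Bbbk(\Xi)^b$ into $\bigl(\bigoplus_c\bar A_c(\tau_j)W\bigr)\otimes\Bbbk(\Xi)^b$. So its corank is at least $b\operatorname{def}(\bar A(\tau_j))$. With Step 2 this gives

$$\sum_j\operatorname{def}(\bar A(\tau_j))\le2D.\tag{2}$$

Let $t\in X_j$. The matrices $g(t)$ and $g'(t)$ are invertible and $I_t$ is a union of cells, so $A'(t)$ and $A(t)$ have the same excess on $I_t$. The reduction of $A'(t)$ is $\bar A(\tau_j)$, and reduction does not increase ranks. So

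$$\operatorname{ex}(\bar A(\tau_j),I_t)\le\operatorname{ex}(A(t),I_t).$$

Apply Lemma 5.1 to each $\bar A(\tau_j)$, sum over $j$, and use (2). ∎

**Remark 5.3.** Suppose $X_1,\dots,X_J$ are disjoint sets of $L\ge2$ points, and all these points are algebraically independent over the prime field. Then a suitable valuation exists.

We may replace $\mathbb K$ by the finitely generated field containing the points and the coefficients of $A$. Pick $t_j\in X_j$. Extend the $t_j$ and the differences $t-t_j$, for $t\in X_j\setminus\{t_j\}$, to a transcendence basis. Value a polynomial in this basis by its lowest total degree in the differences. This gives a discrete valuation under which the points of $X_j$ have the residue of $t_j$, and these residues are distinct. It extends to a discrete valuation on the finite extension $\mathbb K$.

## 6 Necessary conditions at generic points

Fix a scheme for $F$. We first turn paths into a matrix.

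**Lemma 6.1.** Take $k\ge1$ vertex-disjoint paths in the primal graph, each with at least one edge. There is a matrix $A(T)\in\mathbb K[T]^{2k\times k}$, with top rows indexed by the starts and bottom rows by the ends, such that the following hold.

(i) Both halves have nonzero determinant, and all $k\times k$ minors have degree at most $nR$.

(ii) There are numbers $\beta_t\ge0$ with $\sum_{t\in X}\beta_t\le nR$ and the following property. If $I$ is the set of endpoints lying in some union of groups at $t$, then $\operatorname{ex}(A(t),I)\le\rho+\beta_t$.

*Proof.* Let $Y$ be the set of variables on the paths. For each path edge $uv$ choose a clause $e$ containing both variables, and form the row $(P_{e,u}(T)-P_{e,v}(T))|_Y$. These rows make a $(|Y|-k)\times|Y|$ matrix $C(T)$. At $T=0$ it has full row rank, and its kernel consists of the vectors that are constant on each path.

The kernel of $C$ over $\mathbb K[T]$ is a direct summand of rank $k$. Let the columns of $N(T)$ be a basis of it, and let $A$ consist of the rows of $N$ at the endpoints.

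The maximal minors of $N$ have no common factor. Up to signs, they are proportional to the complementary maximal minors of $C$. So their degrees are at most $nR$. The columns of $N(0)$ span $\ker C(0)$, so both halves of $A(0)$ are invertible. This proves (i).

Let $K=\ker C(t)$ have dimension $k+\beta_t$. A maximal minor of $C$ that is nonzero at $0$ vanishes to order at least $\beta_t$ at each $t$. So $\sum_t\beta_t\le nR$.

Extend vectors by zero outside $Y$, and let $K_0\subseteq K$ be the subspace annihilated by all measurement spaces at $t$. Its codimension is at most $\rho$. Let $x\in K_0$, and let $x_h$ be the part of $x$ in $S_{t,h}$. Then $\langle P_{e,v}(t),x_h\rangle$ equals $\langle P_{e,v}(t),x\rangle$ if $h=\alpha_t(e)$, and is zero otherwise. Each row of $C$ comes from a single clause, so $x_h\in K_0$.

Thus $K_0$ is the direct sum of its parts in the groups. The projections of $K$ onto a union of groups and onto its complement therefore have total dimension at most

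$$\dim K_0+2(\dim K-\dim K_0)\le k+\beta_t+\rho .$$

The columns of $N(t)$ lie in $K$, which gives (ii). ∎

Now let $X_0\subseteq X$ be a set of $m\ge1$ points that are algebraically independent over the prime field. Let $\operatorname{dist}(u,v)$ be the fraction of $t\in X_0$ at which $u$ and $v$ lie in different groups. This is a pseudometric; write $B(u,r)$ for its closed balls.

Put $\Lambda=320\ln n$. A *$\delta$-separated pair* $(U,U')$ arises as follows. Take a set of variables, the *centres*, at mutual distances greater than $\Lambda\delta/2$. Divide the centres into two classes. Let $U$ and $U'$ be the unions of the balls of radius $\delta$ around the centres of each class.

**Proposition 6.2.** Let $R\ge1$ and $0<\delta\le1/160$. If $(U,U')$ is $\delta$-separated, then the primal graph has at most $\delta^{-2}(\rho+nR/m)$ vertex-disjoint paths from $U$ to $U'$.

*Proof.* Suppose there are $k\ge1$ such paths. Put $L=\lceil1/(40\delta)\rceil$, so that $4\le L\le1/(32\delta)$. If $m<L$, then $k\le n\le LnR/m$ and we are done. So assume $m\ge L$.

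The balls around the centres are disjoint, so each endpoint has a unique centre. Take $A$ from Lemma 6.1, and let two rows share a cell when they have the same centre. Starts lie in $U$ and ends in $U'$, so each cell lies within one half.

Choose $\lfloor m/L\rfloor$ disjoint $L$-element subsets of $X_0$ uniformly at random, and call them *bundles*. At every point, colour each group red or blue independently. Let $I_t$ be the set of rows whose centre lies in a red group at $t$.

Fix two centres. Let $y_t$ be the probability that they receive the same colour at $t$. It is $1/2$ if their groups differ and $1$ otherwise, so its average over $X_0$ is at most $1-\Lambda\delta/4$. By Maclaurin's inequality, the probability that they agree in colour throughout a given bundle is at most

$$(1-\Lambda\delta/4)^L\le n^{-2}.$$

So each bundle separates the cells with probability at least $1/2$. Fix an outcome with $J\ge m/(4L)$ separating bundles.

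Let $z_t$ be the number of endpoints that do not share a group with their centre at $t$. Then $\sum_{t\in X_0}z_t\le2k\delta m$. The set $I_t$ differs in at most $z_t$ rows from the set of endpoints in red groups. Moving one row across raises the excess by at most one, so

$$\operatorname{ex}(A(t),I_t)\le\rho+\beta_t+z_t .$$

By Remark 5.3 and Lemma 5.2,

$$\frac{km}{4L}\le2(L+1)nR+2m\rho+2nR+4k\delta m .$$

The last term is at most $km/(8L)$. Hence $k\le48L^2(\rho+nR/m)\le\delta^{-2}(\rho+nR/m)$. ∎

**Lemma 6.3.** Let $\ell\ge1$ be an integer and put $\delta_i=\Lambda^{-i}/8$. There is a random pair $(U,U')$, always $\delta_i$-separated for some $1\le i\le\ell$, such that

$$\Pr[u\in U,\ v\in U']\ge\tfrac14\,n^{-2/\ell}\qquad\text{whenever }\operatorname{dist}(u,v)\ge\tfrac12 .$$

*Proof.* Choose $i\in\{1,\dots,\ell\}$ and an ordering of the variables uniformly at random. Let the centres be the variables $z$ that come first in $B(z,\delta_{i-1}/2)$. They are at mutual distances greater than $\delta_{i-1}/2=\Lambda\delta_i/2$. Divide them into two classes by fair coins, and use balls of radius $\delta_i$.

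If the first element of $B(u,\delta_{i-1})$ lies in $B(u,\delta_i)$, then it is a centre and its ball contains $u$. Given $i$, this has probability

$$p_i(u)=|B(u,\delta_i)|\,/\,|B(u,\delta_{i-1})| .$$

The balls used for $u$ and for $v$ are disjoint, so the two events are independent and give distinct centres. The product $\prod_ip_i(u)p_i(v)$ telescopes and is at least $n^{-2}$. By the inequality of arithmetic and geometric means, the average of $p_i(u)p_i(v)$ is at least $n^{-2/\ell}$. The coins contribute the factor $1/4$. ∎

Set $\ell=\lceil\sqrt{\ln n/\ln\Lambda}\,\rceil$ and

$$\Gamma=64\,\Lambda^{2\ell}\,\lceil8n^{2/\ell}\ln n\rceil=2^{O(\sqrt{\log n\log\log n})}.$$

**Theorem 6.4 (Generic points).** Suppose $m\ge1$ of the points of a scheme for $F$ are algebraically independent over the prime field. Then

$$\iota\ \le\ 2s+\Gamma\,(\rho+nR/m).\tag{3}$$

In particular, among schemes all of whose points are algebraically independent, the least exponent lies between $\iota/(5\Gamma)$ and $\iota$.

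*Proof.* If $R=0$, then (3) follows from Lemma 4.2(iii). Let $R\ge1$.

Draw $\lceil8n^{2/\ell}\ln n\rceil$ independent pairs from Lemma 6.3. A given ordered pair $(u,v)$ at distance at least $1/2$ is missed by all of them with probability at most $n^{-2}$. So we can fix the draws so that every such $(u,v)$ has $u\in U$ and $v\in U'$ in some draw.

By Proposition 6.2 and Menger's theorem, each draw has a set of at most $64\Lambda^{2\ell}(\rho+nR/m)$ variables meeting all paths from $U$ to $U'$. Delete all these sets, which removes at most $\Gamma(\rho+nR/m)$ variables. Any two variables in one remaining component are at distance less than $1/2$.

For fixed $u$, the sum $\sum_v(1-\operatorname{dist}(u,v))$ is the average size of the group of $u$, so it is at most $s$. Each component therefore has at most $2s$ variables. This proves (3).

Now let $m=|X|$. If $\kappa\ge\lfloor n/2\rfloor$, then $\iota\le n\le3\kappa$. Otherwise Lemma 4.2(i) and (3) give $\iota\le2\kappa+3\Gamma\kappa\le5\Gamma\kappa$. The upper bound is Lemma 4.2(ii). ∎

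The schemes of [DL] have rational points. For them the theorem takes the following form.

**Corollary 6.5 (Rational points).** Fix $F$, an integer $N\ge1$ and a number $\kappa_0\le\iota/(6\Gamma)$. Consider the tuples in $\mathbb Q^N$ that are the points of a scheme for $F$ with exponent at most $\kappa_0$. They lie in an algebraic subset of $\mathbb C^N$ of dimension at most

$$\frac{4\Gamma\kappa_0}{\iota}\,N\ \le\ \tfrac23N .$$

*Proof.* By Lemma 4.2(i) there are finitely many choices of $R$, the orders, the groups, the clause assignments and the dimensions of the measurement spaces. For each choice, the tuples in $\mathbb C^N$ that support a scheme over $\mathbb C$ form a constructible set defined over $\mathbb Q$, by Chevalley's theorem.

Suppose the closure of this set has dimension $m\ge1$. Then the set contains a tuple with $m$ algebraically independent coordinates. Apply (3) to that tuple. Since $2s+\Gamma\rho\le3\Gamma\kappa_0\le\iota/2$, we get $m\le2\Gamma nR/\iota$. Lemma 4.2(i) then gives $m\le4\Gamma\kappa_0N/\iota$. ∎

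## 7 Necessary conditions for linear groups

In this section the points are arbitrary. Let $d\ge1$. Call a scheme *$d$-linear* if its variables and clauses have *names* $\nu(\cdot)\in\mathbb F_2^d$, not necessarily distinct, with the following property. For each $t$ there is a subspace $H_t$ such that two variables or clauses share a group at $t$ exactly when their names are congruent modulo $H_t$.

A scheme with $r\ge2$ groups at each point is $d$-linear for $d=|X|\lceil\log_2r\rceil$. For the parameters of the OpenAI design reported in [DL], this is $O(\log n)$. The definition also allows far more than $d$ points, as when the groups come from a Reed–Solomon or Hadamard code over a binary field.

**Theorem 7.1 (Linear groups).** Every $d$-linear scheme, over any field and at any points, satisfies

$$\mathrm{tw}\le\kappa\,\bigl(1+72\,d\,(1+\ln d)\bigr).$$

*Proof.* We may assume $\kappa<\lfloor n/2\rfloor$. Put $\eta=1+\ln d$ and $B=72\kappa\eta$. For a variable $v$, let $G_v$ be the span of the vectors $\nu(e)-\nu(v)$ over the clauses $e$ containing $v$. For a set $Y$ of variables put $G_Y=\sum_{v\in Y}G_v$.

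*Claim.* Suppose $Y$ is connected in the primal graph and $|Y|>\kappa$. Then there is a subspace $G'\subset G_Y$, of some codimension $c\ge1$, such that fewer than $cB$ variables $v\in Y$ have $G_v\not\subseteq G'$.

The claim implies, by induction on $|Y|$, that every set $Y$ induces treewidth at most $\kappa+B\dim G_Y$. Sets of size at most $\kappa$ are trivial, and disconnected sets are handled by components. Otherwise, delete the exceptional variables and add them to every bag. This adds less than $cB$ to the width and lowers $\dim G_Y$ by at least $c$. The theorem follows.

Suppose the claim fails for $Y$, and write $G=G_Y$. Since $Y$ is connected, the names of its variables and their clauses lie in one coset of $G$. Translate all names so that this coset is $G$. As $|Y|>s$, the set $Y$ lies in no single group, so $G\not\subseteq H_t$ for every $t$. In particular $G\ne0$, and the failure of the claim for a hyperplane gives $|Y|\ge B$. Put

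$$\ell=\lceil8\eta|Y|/B\rceil\le|Y|/(8\kappa).$$

Form a matrix $\Phi(T)$ with columns indexed by $Y$, where column $v$ is named $\nu(v)$. For each $v\in Y$ it has the row $\mathbf e_v$, named $\nu(v)$. For each clause $e$ containing $v$ it has the row $P_{e,v}(T)|_Y$, named $\nu(e)$.

Name each row and column of $\Phi^{\otimes\ell}$ by the sum of the names of its factors. For $z\in G$ let $\Phi_z$ consist of the rows of $\Phi^{\otimes\ell}$ named $z$. Put $\Psi=\bigoplus_{z\in G}\Phi_z$. This matrix has $\Omega=|G|\,|Y|^\ell$ columns, and its entries have degree at most $\ell R$.

*Rank at $0$.* Let $\mathcal N_v$ be the set of names of $v$ and of its clauses. Every row of $\Phi_z(0)$ is a unit vector. So its rank is the number of tuples $(v_1,\dots,v_\ell)$ with $z\in\mathcal N_{v_1}+\dots+\mathcal N_{v_\ell}$.

Draw $v_1,v_2,\dots$ uniformly from $Y$. Maintain a subspace $G'$, initially zero, such that the sumset so far contains a coset of $G'$. If $G'$ has codimension $c\ge1$ in $G$, the next variable $v$ has $G_v\not\subseteq G'$ with probability at least $cB/|Y|$. Two elements of $\mathcal N_v$ then differ by a vector outside $G'$, and we add that vector to $G'$.

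The expected time to reach $G$ is at most $(|Y|/B)\sum_{c\le d}1/c\le\ell/8$. By Markov's inequality, $\operatorname{rk}\Psi(0)\ge\frac78\Omega$.

*Rank at $t\in X$.* Write $\Phi(t)=Q+E$, where $Q$ keeps the entries whose row and column names are congruent modulo $H_t$. By Definition 4.1(c), $\operatorname{rk}E\le\kappa$. The matrices $\Phi(t)^{\otimes\ell}$ and $Q^{\otimes\ell}$ agree on $(\ker E)^{\otimes\ell}$. This space has codimension at most $\ell\kappa|Y|^{\ell-1}\le|Y|^\ell/8$.

The rows of $Q^{\otimes\ell}$ named $z$ are supported on columns whose names are congruent to $z$ modulo $H_t$. Each column has this property for at most half of the $z\in G$. Hence $\operatorname{rk}\Psi(t)\le\frac58\Omega$.

Take a largest minor of $\Psi$ that is nonzero at $0$. It has degree at most $\Omega\ell R$, and it vanishes to order at least $\Omega/4$ at every $t\in X$. So $|X|\le4\ell R\le nR/(2\kappa)$, contradicting Lemma 4.2(i). ∎

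## 8 Barriers on random formulas and paths

Call the points of a scheme *generic* if they are algebraically independent, or if they are rational and lie outside the algebraic set of Corollary 6.5 for $\kappa_0=\iota/(6\Gamma)$.

**Corollary 8.1.**

(a) Let $F$ be a uniformly random 3-CNF with $\Delta n$ clauses, for fixed $\Delta>3$. With high probability, every scheme for $F$ at generic points has

$$\kappa\ge n\big/2^{O(\sqrt{\log n\log\log n})},$$

and every $O(\log n)$-linear scheme, at any points, has $\kappa=\Omega(n/(\log n\log\log n))$. Both bounds also hold after the reduction to three occurrences per variable.

(b) On $\bigwedge_{i<n}(x_i\vee\neg x_{i+1})$, the least exponent at generic points is $n^{1/2-o(1)}$.

*Proof.* (a) With high probability $F$ has treewidth $\Omega(n)$ [DL, Lemma 8.2]. So does the reduced formula, which has $O(n)$ variables [DL, proof of Theorem 8.3(a)]. Discard unused variables, and apply Theorem 6.4, Corollary 6.5 and Theorem 7.1, using $\iota>\mathrm{tw}$.

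(b) Deleting $z$ vertices from a path leaves at most $z+1$ components, and they can be made nearly equal. So $\iota=\Theta(\sqrt n)$. ∎

For random 3-CNF after the reduction, Proposition A.1 gives exponent $O(n(\log\log n)^2/\sqrt{\log n})$ at any points in characteristic zero. At generic points, then, the gap of [DL] closes at its upper end, up to a factor $n^{o(1)}$ in the exponent.

## 9 The remaining gap, and what a faster scheme must use

A scheme with exponent $n^{1-\varepsilon}$ on random 3-CNF must have two properties.

- **Special points.** All but an $n^{-\varepsilon+o(1)}$ fraction of its points must be algebraic over the rest.
- **Unstructured groups.** It cannot be $d$-linear for any $d\le n^{\varepsilon}/\log^2n$.

We do not know whether such a scheme exists. The next example shows that special points have real power, at least in characteristic two.

Let $q=4^u$ and index rows and columns by the plane $\mathbb F_q^2$. Say that a matrix *nearly splits along slope $a$* if it is within rank $q^{1.8}$ of a matrix that is block diagonal with respect to the lines of slope $a$. Fix $\Sigma\subset\mathbb F_q$ of size $q/2$, and put $U=\Sigma\times\mathbb F_q$ and $U'=\mathbb F_q^2\setminus U$.

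**Proposition 9.1.** Consider matrices $P(T)$ of degree at most $\sqrt q$ such that $P(t_a)$ nearly splits along slope $a$ for each $a\in\mathbb F_q^{\times}$. Let $q$ be large.

(a) If the points $t_a$ are algebraically independent, over any field, then the block $P(T)[U,U']$ has rank $O(q^{1.8}\log q)$.

(b) Over $\mathbb F_q$, with $t_a=a$, there is such a matrix for which $P(0)[U,U']$ has rank at least $q^2/2-q^{1.8}$.

*Proof.* (a) Let $P'$ be a nonsingular $k\times k$ submatrix of the block. Take $A=\binom{\mathrm{Id}}{P'}$, with singleton cells. Its rows correspond to distinct points of the plane, and its minors have degree at most $k\sqrt q$. At $t_a$, any union of lines of slope $a$ has excess at most $2q^{1.8}$.

Two points of the plane share a line for at most one slope. So random colourings of the lines give $J=\lfloor(q-1)/L\rfloor$ separating bundles of size $L=O(\log q)$. Lemma 5.2 and Remark 5.3 give

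$$Jk\le2(L+1)k\sqrt q+4JLq^{1.8}.$$

For large $q$ this implies $k\le8Lq^{1.8}$.

(b) Put $j=2^u=\sqrt q$. Identify functions on the plane with polynomials $f(x,y)$ of degree less than $q$ in each variable. Let $P(T)f$ be the coefficient of $\lambda^j$ in $f(x+\lambda,y+T\lambda)$. Its degree in $T$ is at most $j$.

For $a\in\mathbb F_q$, the operator

$$(Q_af)(x,y)=\sum_{\lambda\in\mathbb F_q^\times}\lambda^{-j}f(x+\lambda,y+a\lambda)$$

is block diagonal along slope $a$. It returns the sum of the coefficients of $\lambda^j$ and $\lambda^{q+j-1}$.

The lowest $u$ binary digits of $q+j-1$ are all ones. By Lucas's theorem, the second coefficient vanishes for a monomial $x^iy^{i'}$ unless each of these $u$ digits is set in $i$ or in $i'$. Hence

$$\operatorname{rk}(P(a)-Q_a)\le(3/4)^uq^2\le q^{1.8}.$$

Finally, $Q_0[U,U']$ is a direct sum of $q$ Cauchy matrices $\bigl(1/(x'^j-x^j)\bigr)_{x\in\Sigma,\,x'\notin\Sigma}$. It therefore has rank $q^2/2$. ∎

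The matrix in (b) is dense at $T=0$, so it is not a scheme for any formula. It shows that the collision hypothesis of Lemma 5.2 cannot simply be dropped. A bound for all schemes would have to use more, such as characteristic zero or the sparsity of the matrix at $T=0$.

## 10 Conclusion

At generic evaluation points, measurements cannot absorb a cut by more than a subpolynomial factor. The best product-type scheme there has exponent within $n^{o(1)}$ of the one that deforms nothing and deletes a separator. For linear groups a treewidth bound holds at all points. Within this model, a scheme that challenges the Satisfiability Hypothesis would need both special points and unstructured groups. It remains open whether that combination helps, and whether $\Gamma$ can be lowered to a power of $\log n$.

## Appendix A. The known saving is available at any points

This appendix shows that restricting to generic points does not exclude the known subexponential bound. We claim no novelty for it. The parameters are essentially those reported in [DL]. The idea of deforming a product of commuting involutions is the one attributed to the OpenAI preprint in [Gas, Remark 9]. We rely on these accounts for our description of that preprint, and none of our proofs depends on it.

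**Proposition A.1.** Let $F$ have at most three variables per clause and at most three occurrences per variable, with $n$ large. Put $r=\lceil\sqrt{\ln n}\,\rceil$ and $m=\lfloor\ln n/(10\ln r)\rfloor$. Any $m$ distinct nonzero points in a field of characteristic zero support a scheme with

$$\kappa=O\bigl(n(\log\log n)^2/\sqrt{\log n}\bigr).$$

*Proof.* Give each variable and clause an independent uniform word in $[r]^X$. Its group at $t$ is the letter in position $t$. The *type* of an occurrence is the pair of words of its clause and its variable. There are $r^{2m}\le n^{0.2}$ types.

By König's theorem the occurrences form three matchings. Within a matching, the types are independent. By Hoeffding's inequality we can fix the words so that every group has between $n/(2r)$ and $2n/r$ variables, and every type count in each matching is within $n^{0.6}$ of its mean.

Divide each matching into *full sets*, each containing every type once. At most $6n^{0.8}$ occurrences are left over in total. Leave those undeformed and measure their variables.

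The linear forms in the variables of a full set make up the space $\bigotimes_{t\in X}(\mathbb K^r\otimes\mathbb K^r)$. Let $\sigma_t$ swap the two letters in position $t$, and put $\sigma=\prod_t\sigma_t$. The joint eigenvalues of the $\sigma_t$ are distributed as independent signs of mean $1/r$.

Put $w=3\sqrt{m\ln r}$. Choose a polynomial $p$ of degree at most $w$ with $p(m-2i)=(-1)^i$ for all integers $i$ such that $|m-2i-m/r|\le w$. By Hoeffding's inequality,

$$E=\mathrm{Id}-\sigma\,p\Bigl(\sum_t\sigma_t\Bigr)$$

has rank at most $2r^{-4}$ times the dimension. Deform the full set by the rows of

$$P(T)=E+\sigma\,p\Bigl(\sum_t(1-T/t)\,\sigma_t\Bigr).$$

Then $P(0)=\mathrm{Id}$. At $T=t$, the second term is $\sigma_t$ times a polynomial in the other swaps. So each of its rows reads only variables in the group of its own clause.

Measure the restrictions of the rows of $E$ to each group. This gives $\rho\le6n/r^3+6n^{0.8}$ and $R\le w$. The orders $q_t=\lceil MR/m\rceil=O(n\log\log n/\sqrt{\log n})$ satisfy Definition 4.1(b), and $\log_2\binom n{q_t}$ has the stated size. ∎
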